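# Optimal Key Length for Multi-server Secure Aggregation with Malicious Bandwidth-Limited Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure aggregation of $N$ inputs needs much less key when it is spread over several servers, but the known savings assume that the servers follow the protocol. We study privacy when all servers may deviate in a coordinated way, limited only by the capacities of the channels between them, and up to $T$ users collude with them. Each user sends one message, determined by its $L$-symbol input over $\mathbb F_q$ and a key from a dealer. The server network is arbitrary, provided that it can compute sums and some decoding server is reachable from all the others.

For every statistical security level $\varepsilon\le 1/(16N)$, we show that the optimal source key length on a fixed network is
$$\min\{\mu L+2\log_q(1/\varepsilon),\ (N-1)L\}\pm O(\log L),$$
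where $\mu$ is an explicit min-cut. In contrast, every linear scheme and every perfectly secure scheme needs $(N-1)L$ symbols, so nonlinear keys can be shorter by an unbounded factor. For $U$ servers with $V$ users each and unit-rate broadcast, the optimal rate is $\min\{U+V+T-1,\,UV-1\}$, at most one more than for honest servers. The general scheme uses random coding. When the servers broadcast once and simultaneously, we attain the optimal rate with a polynomial-time dealer.

## I. Introduction

In federated learning, many users train a common model by adding up locally computed updates. A single update can expose the data behind it, so secure aggregation is used to release the sum and nothing else [2]. Typically each user masks its update with a key, and the keys cancel in the sum.

The information-theoretic question is how much randomness these keys require. With one server and $N$ users, Zhao and Sun [3] showed that the source key must contain $N-1$ symbols per input symbol. Network structure lowers this cost, as has been shown for hierarchical networks [4] and for neighborhood sums on certain regular graphs [5]. Our starting point is the work of Li, Zhang, Wan, Sun, Ji and Caire [1]. They consider $U$ servers with $V$ users each, joined by broadcast channels, and obtain the optimal source key rate $\min\{U+V+T-2,\,UV-1\}$ against $T$ colluding users. Heterogeneous security requirements in that network are studied in [6], and interactive summation without a dealer in [7].

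The schemes in [1] and [3]–[7] are linear, and their analysis assumes that the protocol is followed. The saving in [1] depends on this assumption. Short linear keys satisfy many linear relations, and servers that evaluate one of these relations instead of the sum remove the masks. They need neither extra bandwidth nor a private channel.

This raises a basic question: does the saving come from trusting the servers, or from the architecture itself? We show that the architecture suffices. Even if one adversary programs every server, the key only needs to be as long as the information that can be brought to one place. However, the keys must be nonlinear and the security must be statistical. Our model also covers partially connected servers, a direction proposed in [1].

Several of our tools come from complexity theory and cryptography. Impagliazzo, Nisan and Wigderson [8] used communication bottlenecks to save randomness in network algorithms, and Canetti et al. [9] used limited independence to save randomness in private computation. Bounded-communication and local leakage are studied in [10], [11], and the weakness of linear sharing under such leakage is known from [11], [12]. Our random coding step is a sampling argument in the style of Newman [13]. Random hash functions were used as an attack by Nielsen and Simkin [14], and the term $2\log(1/\varepsilon)$ parallels the entropy loss of extractors [15]. Our explicit scheme combines the pairwise masks of [2] with the generator of Nisan and Zuckerman [16]. The new contribution is the matching of upper and lower bounds on general networks, with exact coefficients for both $L$ and $\log(1/\varepsilon)$.

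### A. Summary of Contributions

- For the networks of Section II, we determine the optimal source key length against malicious servers up to an additive $O(\log L)$. The converse allows nonlinear encoders and user messages of any length.
- We prove that linear schemes and perfectly secure schemes save no key on any of these networks.
- For the two-hop model of [1], we give a polynomial-time scheme of optimal rate. We also show that polynomial-time additive masks of optimal rate on all networks would imply circuit lower bounds for NP.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $Z_{\mathcal T}=(Z_i)_{i\in\mathcal T}$. Total variation distance is denoted by $d_{\rm TV}$. Throughout, $Q=q^L$, and $\Omega_0$ is the set of tuples in $(\mathbb F_q^L)^N$ whose entries sum to zero.

## II. Problem Formulation

There are $N\ge2$ users and $U$ servers. User $i$ holds an input $W_i\in\mathbb F_q^L$. Independently of the inputs, a dealer draws a source key $Z_\Sigma$ whose support has size $K$. Its length is $L_{Z_\Sigma}=\log_qK$. User $i$ receives an individual key $Z_i$, which is a function of $Z_\Sigma$, and sends one message
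$$X_i=\phi_i(W_i,Z_i)$$
from a finite alphabet $\mathcal X_i$. As in [1], the encoders are deterministic and the servers receive no keys.

Server $u$ hears the messages of a set $\mathcal M_u\subseteq[N]$ of users. These sets cover $[N]$, and they may overlap or be empty. The servers are joined by a finite set $\mathcal E$ of noiseless channels. Channel $e$ has one transmitter, any set of receivers, and a capacity $c_e>0$.

A *server protocol* is a fixed schedule of transmissions, each of one symbol of $\mathbb F_q$, that uses channel $e$ at most $c_eL$ times. Each symbol is an arbitrary function of its transmitter's current *view*, which consists of the user messages and channel symbols received so far. Interaction is allowed.

A nonempty set of servers are *decoders*. A scheme consists of the keys, the encoders and a server protocol.

**[Correctness]** For all inputs and keys, every decoder obtains $W_\Sigma=\sum_iW_i$ when the protocol is followed.

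We make two assumptions on the network.

- **(A1)** Some decoder $d$ can be reached from every server by a directed path.
- **(A2)** There is an *admissible* length $L$. This means that $c_eL\ge1$ for all $e$, and that some server protocol delivers $\sum_ix_i$ to every decoder when the users send arbitrary $x_i\in\mathbb F_q^L$.

Multiples of an admissible length are admissible. A protocol as in (A2) exists whenever a correct scheme does: fix a value of the key and let the servers apply the encoders themselves.

An *attack* consists of a set $\mathcal T$ of at most $T\le N-2$ colluding users and an arbitrary server protocol. The data $(W_{\mathcal T},Z_{\mathcal T})$ are added to the view of every server before the protocol starts. Let $\mathrm{View}_k(w)$ be the final view of server $k$ when the inputs are $w$.

**[$\varepsilon$-Security]** For every attack, every server $k$, and all $w,w'$ with $\sum_iw_i=\sum_iw_i'$ and $w_{\mathcal T}=w'_{\mathcal T}$,
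$$d_{\rm TV}\big(\mathrm{View}_k(w),\mathrm{View}_k(w')\big)\le\varepsilon.\tag{1}$$

Attacks with shared random coins are mixtures of deterministic attacks, so they are covered. Taking $\varepsilon=0$ and allowing only the prescribed protocol gives the security condition of [1].

Condition (1) concerns privacy only; malicious servers can still spoil the output. The capacities must account for all communication between the servers.

Let $L_X$ and $L_Z$ be the base-$q$ logarithms of the largest message and individual key alphabet sizes. The region $\mathcal R^*$ consists of the triples $(R_X,R_Z,R_{Z_\Sigma})$ that asymptotically bound $(L_X,L_Z,L_{Z_\Sigma})/L$ from above, along some sequence of schemes with $L\to\infty$ and $\varepsilon\to0$.

The *broadcast network* is the network of [1] with a general integer capacity $C\ge1$. It has $N=UV$ users in disjoint clusters of size $V$, one cluster per server. Every server is a decoder and has one channel of capacity $C$, received by all the others. An attack on this network is *two-hop* if the servers broadcast once and simultaneously.

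## III. Main Results

For $\mathcal A\subseteq[U]$, let $\mathcal M(\mathcal A)=\bigcup_{u\in\mathcal A}\mathcal M_u$. Let $c(\mathcal A)$ be the total capacity of the channels with transmitter outside $\mathcal A$ and at least one receiver in $\mathcal A$. Define
$$\mu(k,\mathcal T)=\min_{\mathcal A\ni k}\Big(|\mathcal T\cup\mathcal M(\mathcal A)|+c(\mathcal A)\Big),\qquad \mu=\max_{k,\ |\mathcal T|\le T}\mu(k,\mathcal T).\tag{2}$$

**Theorem 1.** *For every network satisfying (A1) and (A2) there is a constant $\gamma$, depending only on the network and $q$, with the following property. Let $L$ be admissible, let $0\le\varepsilon\le1/(16N)$, and put*
$$\Lambda=\min\{\mu L+2\log_q(1/\varepsilon),\ (N-1)L\}.$$
*Then the least source key length of a correct $\varepsilon$-secure scheme satisfies*
$$\Lambda-\gamma\ \le\ L_{Z_\Sigma}^*\ \le\ \Lambda+\log_qL+\gamma .$$
*The upper bound is achieved with $L_X=L_Z=L$, and*
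$$\mathcal R^*=\big\{(R_X,R_Z,R_{Z_\Sigma}):\ R_X\ge1,\ R_Z\ge1,\ R_{Z_\Sigma}\ge\min\{\mu,N-1\}\big\}.$$

The number $\mu$ measures the most information that the adversary can gather at one server. Spare capacity therefore costs key. Stronger security does too: requiring $\varepsilon\le q^{-\theta L}$ raises the optimal rate to $\min\{\mu+2\theta,\,N-1\}$.

In the broadcast network, suppose cluster $u$ contains $t_u$ colluders. The minimization in (2) separates over the clusters and gives
$$\mu(k,\mathcal T)=V+\sum_{u\ne k}\min\{V,\ t_u+C\}.$$
Maximizing over $\mathcal T$ yields
$$R^*_{Z_\Sigma}=\min\{V+(U-1)C+T,\ UV-1\}.\tag{3}$$
For $C=1$, the first term exceeds the one in [1] by one. Honest servers spend one dimension of every view on the sum, whereas malicious servers need not.

Call a scheme *linear* if $Z_\Sigma$ is a uniform vector over $\mathbb F_q$ and $X_i=A_iW_i+B_iZ_\Sigma$ for fixed matrices $A_i,B_i$.

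**Theorem 2.** *Assume (A1) and let $L$ be admissible. A correct scheme has $L_{Z_\Sigma}\ge(N-1)L$ if it is either (a) linear and $\varepsilon$-secure for some $\varepsilon<1$, or (b) $0$-secure. Both conclusions use only attacks without colluders in which each server sends at most one symbol.*

For example, place the servers on a connected graph of maximum degree $\Delta$, with $V$ users each and unit-capacity links in both directions. Taking $\mathcal A=\{k\}$ in (2) gives $R^*_{Z_\Sigma}\le V+T+\Delta$, however large $U$ is. Linear schemes need $UV-1$.

**Theorem 3.** *Fix $q$, $T$ and a broadcast network. In each case below, there is a correct scheme with $L_X=L_Z=L$ and $\varepsilon=2^{-\Omega(L^{1/3})}$ whose keys are computed from uniform random bits in time polynomial in $L$.*

*(a) Against all two-hop attacks, $L_{Z_\Sigma}\le R^*_{Z_\Sigma}L+O(L^{2/3})$, with $R^*_{Z_\Sigma}$ as in (3). No smaller rate is achievable against two-hop attacks.*

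*(b) Against two-hop attacks in which each server broadcasts the sum of its users' messages followed by $s$ arbitrary extra symbols,*
$$L_{Z_\Sigma}\le(U+V+T-2)L+Us+O(L^{2/3}).$$

For $U\ge3$, $C=1$ and $U+V+T\le UV$, the source key rates compare as follows.

| Server behavior | Perfect security | $\varepsilon\to0$ |
|---|---|---|
| Follows the protocol | $U+V+T-2$ [1] | at most $U+V+T-2$ |
| Appends one arbitrary symbol | $UV-1$ | at most $U+V+T-2$ |
| Arbitrary within capacity | $UV-1$ | $U+V+T-1$ |

In the last two rows, linear schemes need $UV-1$ even when only $\varepsilon\to0$ is required.

## IV. Achievability Proof of Theorem 1

We first use a small network to show why linear keys fail and what replaces them.

### A. An Example

**Example 1.** Let $(U,V,T)=(3,2,0)$ and $C=1$. The scheme in [1, Example 1] works over $\mathbb F_{11}$, and its keys satisfy
$$Z_{2,2}=Z_{1,1}+2Z_{1,2}+3Z_{2,1}.$$
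Suppose that server 2 broadcasts $X_{2,2}-3X_{2,1}$ in place of its sum. Server 1 subtracts $X_{1,1}+2X_{1,2}$ and obtains
$$W_{2,2}-3W_{2,1}-W_{1,1}-2W_{1,2},$$
which is not a function of $W_\Sigma$. This deviation is outside the threat model of [1], but it is an attack in ours.

Whatever the servers do, each has at most $Q^4$ possible views. An attack is therefore described by tables with $O(LQ^4)$ entries in total. A random list of $O(LQ^4/\varepsilon^2)$ zero-sum key tuples is long enough for a union bound over all such tables. This gives rate 4, while linear keys need rate 5.

### B. General Achievability Proof

User $i$ sends $X_i=W_i+Z_i$, where $(Z_1,\dots,Z_N)\in\Omega_0$, and the servers run the protocol from (A2). Correctness is immediate.

Call the keys *ideal* if they are uniform on $\Omega_0$. For $w,w'$ as in (1), translation by $w-w'$ preserves $\Omega_0$ and fixes the coordinates in $\mathcal T$. Hence, for ideal keys, $(Z_{\mathcal T},w+Z)$ and $(Z_{\mathcal T},w'+Z)$ have the same distribution. Ideal keys are thus $0$-secure, with length $(N-1)L$.

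It remains to achieve the first term of $\Lambda$ when $\varepsilon>0$. A *test* is a function $\psi:\Omega_0\to\{0,1\}$ obtained by fixing an input $w$, an attack, a server $k$ and a set of views. Its value $\psi(z)$ indicates whether the final view of $k$ lies in that set when the keys are $z$.

**Lemma 1.** *The set $\Psi$ of tests satisfies $\ln|\Psi|\le\gamma_1LQ^{\mu}$, where $\gamma_1$ depends only on the network and $q$.*

*Proof.* Fix $w$ and an attack, and let $u\in\mathcal A$. By induction along the schedule, the views of the servers in $\mathcal A$ are determined by two things: the keys of the users in $\mathcal T\cup\mathcal M(\mathcal A)$, and the at most $c(\mathcal A)L$ symbols that enter $\mathcal A$. Minimizing over $\mathcal A$, the view of $u$ at any given time takes at most $Q^\mu$ values as $z$ varies.

Put $m=\lfloor L\sum_ec_e\rfloor$. There are at most $Q^N2^NU(|\mathcal E|+1)^m$ choices of $w$, $\mathcal T$, $k$ and the schedule. Once the first $j$ symbols are specified as functions of $z$, so is the view of the next transmitter. There are then at most $q^{Q^\mu}$ choices for symbol $j+1$ as a function of $z$. Likewise, there are at most $2^{Q^\mu}$ choices for the final decision. Therefore
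$$|\Psi|\le Q^N2^NU(|\mathcal E|+1)^m\,q^{mQ^\mu}\,2^{Q^\mu}.\qquad\blacksquare$$

Draw $z^{(1)},\dots,z^{(K)}$ independently and uniformly from $\Omega_0$, where $K=\lceil2\varepsilon^{-2}\ln(4|\Psi|)\rceil$. By Hoeffding's inequality, the average of a given test over this list differs from its ideal mean by more than $\varepsilon/2$ with probability at most
$$2e^{-K\varepsilon^2/2}\le\frac1{2|\Psi|}.$$
So some list is accurate to within $\varepsilon/2$ for every test. Fix such a list and make it public.

The source key is a uniform index in $[K]$, and the individual keys are the entries of the corresponding tuple. Under every input and attack, each view is within $\varepsilon/2$ of its ideal distribution. The triangle inequality gives (1), and
$$\log_qK\le\mu L+2\log_q(1/\varepsilon)+\log_qL+O(1).$$

**Remark 1.** The same union bound gives one list for any fixed finite family of networks on the same users, with the largest of their values of $\mu$. The dealer therefore need not know which of them will be used. Servers that pool their views can be modeled by adding channels of capacity $N$ between them.

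## V. Converse Proof of Theorem 1

### A. Converse Idea for Example 1

Suppose for illustration that $X_i=W_i+Z_i$. Servers 2 and 3 forward $X_{2,1}$ and $X_{3,1}$, so that server 1 holds four messages. Security forces these messages to be nearly uniform. A typical value is then consistent with only about $K/Q^4$ source keys.

Now let the servers also multiply together random signs of all six messages. An average of $K/Q^4$ random signs has magnitude about $\sqrt{Q^4/K}$, and server 1 can predict the direction of this bias. This suggests that $K$ must be at least of order $Q^4/\varepsilon^2$.

The proof below makes this argument rigorous. It replaces forwarding by hashing, since the messages of a general scheme may be long.

### B. General Converse Proof

Fix a correct $\varepsilon$-secure scheme with $\varepsilon\le\delta$, where $\delta=1/(16N)$. We need four lemmas. The first two do not use security.

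**Lemma 2.** *For every value $z_i$ of $Z_i$, the map $\phi_i(\cdot,z_i)$ is injective.*

*Proof.* Otherwise two input tuples that differ only at user $i$ give the same messages under some key. Their sums differ, which contradicts correctness. $\blacksquare$

**Lemma 3.** *Suppose every server holds a field element, or every server a sign, or every server a bit. Using each channel at most once, server $d$ can learn their sum, product or conjunction, respectively.*

*Proof.* By (A1) there is a spanning tree directed toward $d$. Each other server combines its value with those received from its children and sends one symbol to its parent. Distinct servers transmit on distinct channels. $\blacksquare$

When we apply Lemma 3 to values computed from individual user messages, we assign each user to one server that hears it.

**Lemma 4.** *Each $Z_i$ takes at least $(1-\varepsilon)Q$ values. Moreover, let $|\mathcal T|=t\le T$, and call a value $z$ of $Z_{\mathcal T}$ light if $\Pr(Z_{\mathcal T}=z)\le(\delta Q)^{-t}$. Then $Z_{\mathcal T}$ is light with probability at least $7/8$.*

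*Proof.* Let $\mathcal P$ be a set of at most $T$ users, and let $i,j$ be distinct users outside $\mathcal P$. For each value $z$ of $Z_{\mathcal P}$, let $\mathcal C(z)\subseteq\mathcal X_i$ have at most $r$ elements. A server that hears $i$ and colludes with $\mathcal P$ can check whether $X_i\in\mathcal C(Z_{\mathcal P})$.

Give user $i$ a uniform input $a$, user $j$ the input $-a$, and all other users the input zero. By Lemma 2, the check succeeds with probability at most $r/Q$. Comparing with the all-zero input through (1), we get
$$\Pr\big(\phi_i(0,Z_i)\in\mathcal C(Z_{\mathcal P})\big)\le r/Q+\varepsilon.\tag{4}$$

For the first claim, take $\mathcal P=\emptyset$ and let $\mathcal C$ be the support of $\phi_i(0,Z_i)$.

For the second claim, order $\mathcal T$, and for $i\in\mathcal T$ let $\mathcal P$ be the set of its predecessors. Given $Z_{\mathcal P}=z$, at most $\delta Q$ values of $Z_i$ have conditional probability above $1/(\delta Q)$. Let $\mathcal C(z)$ be their image under $\phi_i(0,\cdot)$. By (4), $Z_i$ takes such a value with probability at most $\delta+\varepsilon$. If this happens for no $i\in\mathcal T$, the chain rule shows that $Z_{\mathcal T}$ is light. Finally, $t(\delta+\varepsilon)\le1/8$. $\blacksquare$

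The last lemma is a standard Khintchine–Bonami inequality.

**Lemma 5.** *Let $a$ be a real function on a product of $n$ finite sets. Let $\sigma_1,\dots,\sigma_n$ be independent, uniformly random $\pm1$-valued functions on these sets. Then $F=\sum_xa(x)\prod_i\sigma_i(x_i)$ satisfies $\mathbb E|F|\ge3^{-n/2}\|a\|_2$.*

*Proof.* Orthogonality gives $\mathbb EF^2=\|a\|_2^2$. Write $F=\sum_y\sigma_n(y)F_y$, where the $F_y$ involve only the other signs. Averaging over $\sigma_n$, and then using Cauchy–Schwarz and induction on $n$, gives
$$\mathbb EF^4\le3\,\mathbb E\Big(\sum_yF_y^2\Big)^2\le3\Big(\sum_y\sqrt{\mathbb EF_y^4}\Big)^2\le3^n\|a\|_2^4 .$$
Now apply Hölder's inequality in the form $\mathbb EF^2\le(\mathbb E|F|)^{2/3}(\mathbb EF^4)^{1/3}$. $\blacksquare$

Lemmas 2 and 4 give $R_X\ge1$ and $R_Z\ge1$. We turn to the source key. Fix $(k,\mathcal T)$ attaining $\mu$, and put
$$t=|\mathcal T|,\qquad\mathcal H=[N]\setminus\mathcal T,\qquad n=N-t\ge2.$$

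#### 1) Routing hashes to server $k$

Build a flow network with sink $k$ as follows.

- A source is joined to each user in $\mathcal H$ with capacity $L$.
- Each such user is joined to the servers that hear it with infinite capacity.
- Each channel $e$ becomes a node. It is entered from its transmitter with capacity $\lfloor c_eL\rfloor-1$, and joined to its receivers with infinite capacity.

Consider a finite cut whose sink side contains exactly the servers in $\mathcal A$. Its capacity is at least
$$\big(|\mathcal M(\mathcal A)\setminus\mathcal T|+c(\mathcal A)\big)L-2|\mathcal E|\ \ge\ (\mu-t)L-2|\mathcal E|.$$
Take an integral maximum flow and decompose it into unit paths. If there are more than $(n-1)L$ paths, keep only that many. Let $\ell_i\le L$ be the number of remaining paths through user $i$, and let $\ell=\sum_i\ell_i$. By the max-flow min-cut theorem,
$$\ell\le(n-1)L,\qquad M:=Q^tq^\ell\ \ge\ q^{-2|\mathcal E|}\,Q^{\min\{\mu,N-1\}}.\tag{5}$$

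For any functions $h_i:\mathcal X_i\to\mathbb F_q^{\ell_i}$, the servers can send every $h_i(X_i)$ to $k$ along these paths. This leaves at least one symbol unused on every channel.

Let $\Omega=\{w\in\Omega_0:w_{\mathcal T}=0\}$, so that $|\Omega|=Q^{n-1}$. For $w\in\Omega$, define
$$\xi_w=\big(Z_{\mathcal T},\ (\phi_i(w_i,Z_i))_{i\in\mathcal H}\big).$$
Let $P_w$ be its distribution and $\mathcal S_w$ its support. Then $|\mathcal S_w|\le K$. The *label* of a point $\xi=(z,x)$ is
$$h(\xi)=\big(z,(h_i(x_i))_{i\in\mathcal H}\big).$$
Server $k$ learns the label, so for all $h$ and all $w,w'\in\Omega$,
$$d_{\rm TV}\big(h(\xi_w),h(\xi_{w'})\big)\le\varepsilon.\tag{6}$$

#### 2) Using the remaining symbol

Fix $h,w,w'$, and put $\nu=P_w-P_{w'}$. Choose sign functions $\sigma_i$ on $\mathcal X_i$, and write $\sigma(z,x)=\prod_{i\in\mathcal H}\sigma_i(x_i)$. Let $b(y)\in\{\pm1\}$ be the sign of $\sum_{\xi:h(\xi)=y}\nu(\xi)\sigma(\xi)$, with $b(y)=1$ if this sum is zero.

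After the routing phase, server $k$ knows $b(h(\xi))$. By Lemma 3, the unused symbols let server $d$ learn $b(h(\xi))\sigma(\xi)$. By (1), the expectations of this sign under $w$ and $w'$ differ by at most $2\varepsilon$. That is,
$$\sum_y\Big|\sum_{\xi:h(\xi)=y}\nu(\xi)\sigma(\xi)\Big|\le2\varepsilon .$$

Now average over the sign functions. The component $z$ is constant within each label, so Lemma 5 applies to each inner sum. We obtain
$$\sum_y\Big(\sum_{\xi:h(\xi)=y}\nu(\xi)^2\Big)^{1/2}\le2\cdot3^{N/2}\varepsilon.\tag{7}$$
It remains to choose $h,w,w'$ so that the left side is large.

#### 3) Most of the mass lies in labels with few points

Choose $W,W'$ uniformly from $\Omega$, and choose each $h_i$ uniformly at random. These choices are independent of each other and of $Z_\Sigma$.

We first bound a collision probability. Fix the source key, and let $\mathcal J=\{i\in\mathcal H:W_i=W_i'\}$. By Lemma 2, given $W$ and $W'$, all hashes agree with probability $q^{-\sum_{i\in\mathcal H\setminus\mathcal J}\ell_i}$. A particular set $\mathcal J$ occurs with probability at most
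$$Q^{-\min\{|\mathcal J|,\,n-1\}}\le q^{-\sum_{i\in\mathcal J}\ell_i},$$
where we used $\ell_i\le L$ and (5). Summing over $\mathcal J$ gives
$$\Pr\big(h(\xi_W)=h(\xi_{W'})\ \big|\ Z_\Sigma\big)\le2^Nq^{-\ell}.\tag{8}$$

For fixed $h$, let $p_h$ be the distribution of $h(\xi_{W'})$. Call a label light if its first component is light. Then
$$
\begin{aligned}
\sum_{y\ \rm light}p_h(y)^2
&\le(\delta Q)^{-t}\ \mathbb E_{Z_{\mathcal T}}\sum_yp_h(y\mid Z_{\mathcal T})^2\\
&\le(\delta Q)^{-t}\ \mathbb E_{Z_\Sigma}\sum_yp_h(y\mid Z_\Sigma)^2 .
\end{aligned}
$$
The first step uses lightness and the fact that a label determines $Z_{\mathcal T}$. The second step is convexity. Averaging over $h$ and using (8),
$$\mathbb E_h\sum_{y\ \rm light}p_h(y)^2\le\frac{(2/\delta)^N}{M}.\tag{9}$$

Set $\lambda=16(2/\delta)^N$. Call a label *crowded* if more than $\lambda K/M$ points of $\mathcal S_W$ have that label. Let $\mathcal B$ be the set of labels that are both light and crowded. This set depends only on $(h,W)$, and $|\mathcal B|\le M/\lambda$. By (6), Cauchy–Schwarz and (9),
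$$\Pr\big(h(\xi_W)\in\mathcal B\big)\le\varepsilon+\mathbb E\,p_h(\mathcal B)\le\varepsilon+\sqrt{\frac M\lambda\cdot\frac{(2/\delta)^N}{M}}=\varepsilon+\frac14 .\tag{10}$$

By Lemma 4 and (10), the label of $\xi_W$ is uncrowded with positive probability. That label contains at least one point of $\mathcal S_W$, so
$$K\ge M/\lambda.\tag{11}$$
This already proves the rate bound, and it does not use Step 2.

#### 4) The dependence on $\varepsilon$

If $K>\delta^NQ^{N-1}/16$, the lower bound of Theorem 1 holds. Assume otherwise.

Let $K(z)$ be the number of source key values with $Z_{\mathcal T}=z$. By Lemma 2, a point $(z,x)$ belongs to $\mathcal S_{w'}$ for at most $K(z)$ inputs $w'\in\Omega$. Since $\sum_zK(z)=K$,
$$\Pr\big(Z_{\mathcal T}\text{ light},\ \xi_W\in\mathcal S_{W'}\big)\le\sum_{z}(\delta Q)^{-t}\frac{K(z)}{Q^{n-1}}\le\frac1{16}.\tag{12}$$

The failure probabilities in Lemma 4, (10) and (12) add up to at most $1/2$. Hence there are $h,w,w'$ for which
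$$\mathcal G=\{\xi\in\mathcal S_w\setminus\mathcal S_{w'}:\ h(\xi)\text{ is not crowded}\}$$
satisfies $P_w(\mathcal G)\ge1/2$.

On $\mathcal G$ we have $\nu=P_w$, and each label contains at most $\lambda K/M$ points of $\mathcal G$. By Cauchy–Schwarz within each label, the left side of (7) is at least $\frac12\sqrt{M/(\lambda K)}$. For $\varepsilon=0$ this is a contradiction. For $\varepsilon>0$ it gives
$$K\ge\frac{M}{16\cdot3^N\lambda\,\varepsilon^2}.$$
Together with (5), this shows in all cases that
$$L_{Z_\Sigma}\ge\Lambda-O(N\log N+|\mathcal E|).$$

The description of $\mathcal R^*$ follows from these lower bounds and from Section IV with $\varepsilon=1/L$. Theorem 1 is proved. $\blacksquare$

**Remark 2.** The source key rate bound also holds for uniform inputs under weak secrecy. Suppose that every attack, with any colluding set $\mathcal P$, satisfies
$$I(\mathrm{View};W\mid W_\Sigma,W_{\mathcal P},Z_{\mathcal P})\le\zeta$$
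at every server, in $q$-ary units. Let $Z'$ be a function of $Z_\Sigma$, and let $Y$ be a part of a view that is determined by $(W,Z')$. Then
$$H(Z'\mid Z_{\mathcal P})\ge H(Y\mid W,Z_{\mathcal P})\ge H(Y\mid W_\Sigma,W_{\mathcal P},Z_\Sigma)-\zeta.$$
Taking $(Y,Z')=(X_i,Z_i)$ successively for $i\in\mathcal T$ gives $H(Z_{\mathcal T})\ge t(L-\zeta)$. Next take $Y$ to be the hashes, $Z'=Z_\Sigma$ and $\mathcal P=\mathcal T$. Bound (8) holds on every coset of $\Omega$, and Shannon entropy is at least collision entropy. So a suitable $h$ gives $H(Z_\Sigma\mid Z_{\mathcal T})\ge\ell-N-\zeta$. Hence
$$H(Z_\Sigma)\ge\min\{\mu,N-1\}L-(T+1)\zeta-O(1).$$

## VI. Proof of Theorem 2

*Linear schemes.* Stack the messages as $X=AW+BZ_\Sigma$. By Lemma 2, $A$ is injective, so $A\Omega_0$ has dimension $(N-1)L$. If $L_{Z_\Sigma}<(N-1)L$, some $w\in\Omega_0$ has $Aw$ outside the column space of $B$. Choose a row vector $f$ with $fB=0$ and $fAw=1$.

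The symbol $fX$ is a sum of one term per user, so server $d$ can learn it by Lemma 3. It equals $0$ under the all-zero input and $1$ under $w$. The two views are at distance 1, which contradicts $\varepsilon<1$.

*Perfect security.* For any fixed tuple $x$, Lemma 3 lets server $d$ learn whether $X=x$. Perfect security therefore forces $\Pr(X=x)$ to be the same under all inputs in $\Omega_0$. Fix an $x$ for which this probability is positive. Every $w\in\Omega_0$ produces $x$ under some source key. By Lemma 2, distinct inputs need distinct source keys, so $K\ge|\Omega_0|=Q^{N-1}$. $\blacksquare$

## VII. Proof of Theorem 3

### A. Key Construction

We use the extractors of Guruswami, Umans and Vadhan [17]. For all $\kappa\le n_0$ and $\eta>0$, there is a polynomial-time map $\mathrm{Ext}$ that takes an $n_0$-bit source and an $O(\log(n_0/\eta))$-bit seed and outputs at least $\kappa/2$ bits. Its output is $\eta$-close to uniform whenever the source has min-entropy at least $\kappa$ and the seed is uniform and independent of the source.

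Set $m=\lceil L^{2/3}\rceil$ and $\eta=2^{-\lceil L^{1/3}\rceil}$. Extract $\lceil m\log_2q+\log_2(2/\eta)\rceil$ bits with error $\eta/2$, and reduce the resulting integer modulo $q^m$. This gives an extractor with values in $\mathbb F_q^m$, error $\eta$, and $\kappa=O(m)$.

Split the $L$ coordinates into $\lceil L/m\rceil$ blocks of at most $m$ symbols. On a shorter block, truncate the extractor output.

For a parameter $a=O(L)$, the source key consists of the following independent uniform strings:

- a string $\Gamma$ of $n_0=\lceil a+m\log_2q+\kappa+\log_2(1/\eta)\rceil$ bits;
- a seed $S_{ij}^{\beta}$ for each pair of users $i<j$ and each block $\beta$.

Block $\beta$ of the key of user $i$ is
$$Z_i^\beta=\sum_{j>i}\mathrm{Ext}(\Gamma,S_{ij}^\beta)-\sum_{j<i}\mathrm{Ext}(\Gamma,S_{ji}^\beta).\tag{13}$$

There are $O(L^{1/3})$ seeds of $O(L^{1/3})$ bits each, so the source key has $a+O(L^{2/3})$ bits. The keys sum to zero. Users send $W_i+Z_i$ and servers broadcast their cluster sums, so the scheme is correct.

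**Lemma 6.** *Order the users arbitrarily as $i_1,\dots,i_N$. Suppose a deterministic machine, with at most $2^a$ states at each step, reads the blocks of $Z_{i_1},\dots,Z_{i_{N-1}}$ once and in order. Its final state under (13) is within distance $2\eta N\lceil L/m\rceil$ of its final state under ideal keys.*

*Proof.* Consider the step that reads $Z_i^\beta$, and let $I$ be the state before it. Let $S$ be the seed for block $\beta$ of the pair $\{i,i_N\}$. Write
$$Z_i^\beta=\Phi\pm\mathrm{Ext}(\Gamma,S),$$
where $\Phi$ collects the other terms of (13). The seed $S$ enters neither $\Phi$ nor any block read earlier. It is therefore independent of $(\Gamma,I,\Phi)$.

The pair $(I,\Phi)$ takes at most $2^aq^m$ values. Except with probability $\eta$, it takes a value whose probability is at least $\eta2^{-a}q^{-m}$. Given such a value, $\Gamma$ has min-entropy at least $\kappa$ and $\Phi$ is constant. Hence $(I,Z_i^\beta)$ is $2\eta$-close to $I$ paired with an independent uniform block.

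Under ideal keys, the blocks read are independent and uniform. So each step increases the distance between the real and ideal states by at most $2\eta$. $\blacksquare$

### B. Security and Optimality

For part (a), we may assume $V+(U-1)C+T\le UV-1$, since otherwise ideal keys suffice. Fix an input, a two-hop attack and a server $k$.

List the colluders first. Then list the honest users cluster by cluster, putting the cluster of $k$ last. Skip clusters without honest users, whose messages and broadcasts are determined by $Z_{\mathcal T}$.

Consider a machine that stores:

- the colluders' keys;
- the broadcasts of the completed clusters;
- the sum of the honest keys in the completed clusters;
- the keys read so far in the current cluster.

We count its memory in units of $L$ symbols. In every cluster but the last, at most $U-2$ clusters are complete, so it stores at most
$$T+(U-2)C+1+V\le V+(U-1)C+T$$
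units. In the last cluster it reads at most $V-1$ keys, so it stores at most
$$T+(U-1)C+1+(V-1)=V+(U-1)C+T$$
units.

Since the keys sum to zero, the final state determines the one unread key. It therefore determines all broadcasts and all messages heard by $k$, and hence $\mathrm{View}_k$.

Apply Lemma 6 with $a=(V+(U-1)C+T)L\log_2q$. Ideal keys are perfectly secure, so (1) holds with
$$\varepsilon=4\eta N\lceil L/m\rceil=2^{-\Omega(L^{1/3})}.$$

For part (b), we may assume $s\le NL$, since otherwise ideal keys suffice. For each completed cluster, the machine stores the sum of its honest keys and its $s$ extra symbols. No separate running sum is needed. The two counts become $T+(U-2)+V$ and $T+(U-1)+(V-1)$ units, plus at most $Us$ symbols. Both equal $U+V+T-2$, and Lemma 6 applies as before.

Finally, we prove optimality in (a). In Step 1 of Section V-B, let server $k$ hash the messages of its own honest users to $L$ symbols each. Let each server $u\ne k$ broadcast $L$-symbol hashes of $\min\{V-t_u,C\}$ of its honest users' messages. Discard symbols if necessary so that $\ell\le(n-1)L$. This is a two-hop attack that satisfies (5). Lemma 4 needs no communication between servers. Thus (11) holds for every scheme secure against two-hop attacks, and it gives the rate in (3). $\blacksquare$

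### C. An Obstacle to Explicit Keys on General Networks

**Proposition 1.** *Let $q=2$, $N=4$ and $T=0$. For every integer $c\ge1$ there is a network satisfying (A1) and (A2), with $\mu\le2$, for which the following holds. Suppose that for all large $L$, a polynomial-time dealer maps at most $3L-2$ random bits to keys for which $X_i=W_i+Z_i$ is $1/2$-secure. Then some language in NP requires more than $cn$ fan-in-two gates at all large lengths $n=4L$.*

*Proof.* Take servers $a_1,\dots,a_J$, where $J=12c+5$. The first four hear one user each, and $a_J$ is the decoder. For each $j>4$, add a chain of servers
$$b_{j,1}\to\dots\to b_{j,j-1}\to a_j$$
and links $a_i\to b_{j,i}$ for $i<j$. All capacities are 1. The last chain can add the four messages, and every server reaches $a_J$. Taking $\mathcal A=\{k\}$ in (2) gives $\mu\le2$.

For $L\ge2$, this network can evaluate any circuit with at most $4cL$ gates on the $4L$ message bits. Sort the gates topologically and split them into at most $12c$ groups of at most $\lfloor L/2\rfloor$ gates. Assign the groups in order to $a_5,a_6,\dots$. Each group needs at most $L$ earlier bits, and its chain collects them. The last chain carries the output to $a_J$.

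The key tuples that the dealer can output form a language in NP. If this language had a circuit of the above size, the decoder could learn whether $X$ belongs to it. The event has probability 1 under the all-zero input. Averaged over the $2^{3L}$ zero-sum inputs, it has probability at most $1/4$. This contradicts $1/2$-security. $\blacksquare$

The best such circuit lower bound that we know of is $3.1n-o(n)$ [18].

## VIII. Conclusion

We determined, up to a logarithmic term, the source key length needed for secure aggregation when all servers may deviate within the capacities of their network. The optimal rate is a min-cut, capped at $N-1$. The key saving of the multi-server architecture therefore survives without any trusted server, but only with nonlinear keys and statistical security.

Two questions remain open. Our polynomial-time construction covers two-hop attacks, and we do not know whether the optimal rate can be attained efficiently against interactive attacks on the broadcast network. Our converse assumes one deterministic message per user, and the optimal key length is unknown when users have private randomness or send different messages to different servers.
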